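\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
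\newcommand{\Uad}{\cU_{\mathrm{ad}}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\ff}{\boldsymbol{f}}
\newcommand{\hh}{\boldsymbol{h}}
\newcommand{\cchi}{\boldsymbol{\chi}}
\newcommand{\oomega}{\boldsymbol{\omega}}
\newcommand{\nnu}{\boldsymbol{\nu}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\adq}{\mathrm{q}}
\newcommand{\adr}{\mathrm{r}}
\newcommand{\ads}{\mathrm{s}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\rJ}{\mathrm{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tF}{\widetilde{F}}
\DeclareMathOperator{\diver}{div}

\title{Optimal control of a brain tumor growth model with viscoelasticity and damage: a short proof through one integral equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Cavalleri and Miranville studied the optimal control of a brain tumor model that couples tumor density, lactate, displacement, and damage. They proved the existence of optimal controls, the Fr\'echet differentiability of the control-to-state operator, and a first-order optimality condition. We give a shorter proof of these three results in their setting: a bounded $C^2$ domain in dimension two or three, constant viscosity, a singular damage potential, and a bounded damage source. With the strain as an unknown, the system becomes one Volterra equation with a self-adjoint kernel and a pointwise nonlinearity. A single convolution estimate then solves the state, linearized, and adjoint systems, and no earlier result on the model is needed. Once the lactate flux is extended to negative concentrations, the state is a $C^1$ function of arbitrary bounded controls.
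\end{abstract}

\section{Introduction}

Gliomas alter both the metabolism and the mechanics of the tissue they invade, and both effects have entered the mathematical study of their treatment. For a parabolic model, Cherfils et al.\ \cite{Che24} optimized a therapy that combines a cytotoxic drug with a drug acting on lactate. Garcke, Lam, and Signori \cite{GLS21} treated the control of a phase-field tumor model with elasticity. A system that includes lactate, viscoelasticity, and tissue damage was introduced in \cite{Cav25}, and its optimal control was studied by Cavalleri and Miranville \cite{CM25}. The present paper gives a simpler proof of their main results.

The argument of \cite{CM25}, the only one we know for this model, starts from the theory of \cite{Cav25}. That theory uses a Schauder fixed point, a time discretization, a Yosida approximation, and higher-order estimates. The linearized system is then solved by a Galerkin scheme, and differentiability is obtained from energy and interpolation estimates for four coupled Taylor remainders. Remainder systems are also used for related models in \cite{GLS21, CCR26, CRS26}.

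We rely instead on the contraction principle with a parameter, a classical tool for semilinear parabolic equations \cite[Chapter~3]{Hen81}, and on the weighted norms of Bielecki \cite{Bie56}. The closest precedent in tumor growth is the work of Sprekels and Tr\"oltzsch \cite{ST21}; see also \cite{CSS21}. After establishing well-posedness, they write the state as a linear solution operator applied to a nonlinearity and use the implicit function theorem. Reducing a quasi-static problem to a differential equation in a Banach space, and using extra integrability to differentiate it, is also known from plasticity \cite{MMW20, Wal21}. Our contribution is a formulation of the present model in which these ideas give the whole result, including the construction of the state and of the adjoint state.

\medskip
\noindent\textbf{The model.} Fix $T>0$ and a bounded $C^2$ domain $\Omega\subset\RR^n$, $n\in\{2,3\}$, with boundary $\Gamma$ and outer normal $\nnu$. The tumor density $\varphi$, the lactate concentration $\sigma$, the displacement $\uu$, and the damage $z$ satisfy, in $Q\coloneqq\Omega\times(0,T)$,
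\begin{subequations}\label{eq:state}
\begin{align}
&\partial_t\varphi-\Delta\varphi=U(\varphi,\sigma,z,\chi_1),\label{eq:phi}\\
&\partial_t\sigma-\Delta\sigma+K(\varphi,\sigma,z)=\chi_2S(\varphi,z),\label{eq:sigma}\\
&-\diver\big[\cA\eps(\partial_t\uu)+\cB(\varphi,z)\eps(\uu)\big]=\ff,\label{eq:u}\\
&\partial_tz-\Delta z+\beta(z)+\pi(z)=\iota-\Psi(\varphi,\eps(\uu)).\label{eq:z}
\end{align}
\end{subequations}
Here $\eps(\uu)$ is the symmetric gradient, the control $\cchi=(\chi_1,\chi_2)$ describes the two drugs, and
\[
U\coloneqq(p(\sigma,z)-\chi_1)\varphi\Big(1-\frac{\varphi}{N}\Big)-\varphi g(\sigma,z),
\qquad
K\coloneqq\frac{k_1(\varphi,z)\sigma}{k_2(\varphi,z)+|\sigma|}.
\]
For $\sigma\ge0$, the only case allowed in \cite{CM25}, this is the flux $K$ used there. Remark~\ref{rem:sign} explains why it has to be extended. The boundary and initial conditions are
\begin{gather}
\partial_{\nnu}\varphi=\partial_{\nnu}z=0,\qquad \partial_{\nnu}\sigma=\sigma_\Gamma-\sigma,\qquad \uu=\mathbf 0\qquad\text{on }\Gamma\times(0,T),\label{eq:bc}\\
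(\varphi,\sigma,\uu,z)(0)=(\varphi_0,\sigma_0,\uu_0,z_0).\label{eq:ic}
\end{gather}

\medskip
\noindent\textbf{The cost functional.} The quantity to be minimized is $j(\varphi,\sigma,\uu,z)+\frac{\alpha_9}{2}\norm{\cchi}_{L^2(Q)}^2$, where
\begin{equation}\label{eq:cost}
\begin{split}
j\coloneqq{}&\frac12\int_Q\Big(\alpha_1|\varphi-\varphi_Q|^2+\alpha_4|\sigma-\sigma_Q|^2+\alpha_6\gamma(\varphi)|\eps(\uu)|^2+\alpha_7|z-z_Q|^2\Big)\\
&+\int_\Omega\Big(\frac{\alpha_2}{2}|\varphi(T)-\varphi_\Omega|^2+\alpha_3\varphi(T)+\frac{\alpha_5}{2}|\sigma(T)-\sigma_\Omega|^2+\alpha_8z(T)\Big).
\end{split}
\end{equation}
Our control space is $\cU\coloneqq L^\infty(Q)^2$, and $\cU_R$ is its open ball of radius $R$ about the origin. The admissible set $\Uad$ is any nonempty, bounded, convex subset of $\cU$ that is closed in $L^2(Q)^2$.

\begin{remark}
The admissible set of \cite{CM25} is given by the constraints $\underline{\chi_i}\le\chi_i\le\overline{\chi_i}$, with bounded thresholds, and $\norm{\chi_1}_{L^2(0,T;H^1(\Omega))}\le C_{\mathrm{ad}}$. It is of the above type, because the last norm is lower semicontinuous on $L^2(Q)$. We never use a bound on $\nabla\chi_1$.
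\end{remark}

\noindent\textbf{Aim and plan of the paper.} We prove Theorems~3.1, 5.1, and~6.2 of \cite{CM25} under hypotheses \ref{H1}--\ref{H5} below, which follow from the hypotheses made there. The idea is to regard \eqref{eq:u} as an ordinary differential equation for the strain, and to measure the strain in $L^4$ and the other unknowns in $L^\infty$. Then $\cB(\varphi,z)\eps(\uu)$ stays in $L^4$, and every quadratic error in the parabolic equations lies in $L^2$. The heat semigroup maps $L^2$ back to $L^\infty$ with the integrable singularity $t^{-3/4}$. This makes the higher-order estimates recalled in \cite[Theorem~2.6]{CM25} unnecessary, and we neither use nor reprove them.

Section~\ref{sec:state} contains the convolution estimate and the construction of the state. Optimal controls are found in Section~\ref{sec:control}. Sections~\ref{sec:lin} and~\ref{sec:diff} treat the linearized system and differentiability. In Section~\ref{sec:adj} we solve the adjoint system and prove the optimality condition.

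\section{The state system}\label{sec:state}

\subsection{Notation and preliminaries}

\textbf{Notation.} Function spaces are taken over $\Omega$ unless another set is indicated. We write $H\coloneqq L^2$, $V\coloneqq H^1$, $V_0\coloneqq H^1_0$, $W\coloneqq\{v\in H^2:\partial_{\nnu}v=0\}$, and
\begin{gather*}
\cE\coloneqq H^1(0,T;V')\cap L^2(0,T;V),\qquad
\cE_1\coloneqq H^1(0,T;H)\cap L^2(0,T;W),\\
\cW\coloneqq\cE_1\times\cE\times W^{1,\infty}(0,T;V_0)\times\cE_1.
\end{gather*}
Recall that $\cE\hookrightarrow C^0([0,T];H)$, $\cE_1\hookrightarrow C^0([0,T];V)$, and $V\hookrightarrow L^4$.

By Korn's inequality, a displacement $\uu\in V_0$ is determined by its strain $e=\eps(\uu)$. We therefore identify $(\varphi,\sigma,\uu,z)$ with $y=(\varphi,\sigma,e,z)$, which takes values in the Euclidean space $\RR\times\RR\times\RR^{n\times n}_{\mathrm{sym}}\times\RR$. For general functions with values in this space, we use the Banach spaces
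\begin{gather*}
X_{a,b}\coloneqq L^a\times L^a\times L^b\times L^a,\qquad \cZ\coloneqq L^\infty(0,T;X_{2,4}),\\
\cY\coloneqq\Big\{y\in C^0([0,T];X_{2,4}):\ \norm{y}_{\cY}\coloneqq\sup_t\norm{y(t)}_{X_{\infty,4}}<\infty\Big\}.
\end{gather*}
For $\mu>0$, we denote by $\norm{y}_{L^m_\mu(X)}$ the $L^m(0,T)$ norm of $t\mapsto \mathrm{e}^{-\mu t}\norm{y(t)}_X$. It is equivalent to the unweighted norm. Constants $C$ may depend on the data and on a bound $R$ for the controls, but not on $\mu$.

\medskip
\noindent\textbf{Linear theory.} We use two classical facts about uncoupled linear equations with constant coefficients.

\begin{enumerate}[label=(L\arabic*)]
\item\label{L1} Let $L$ be either $L_{\mathrm N}$ or $L_{\mathrm R}$, the operator $-\Delta$ with the condition $\partial_{\nnu}v=0$ or $\partial_{\nnu}v+v=0$. It is nonnegative and self-adjoint in $H$, its form domain is $V$, and its domain embeds in $H^2$ \cite[Chapter~2]{Gri85}. For $v_0\in H$ and $G\in L^2(0,T;V')$, the problem $\partial_tv+Lv=G$, $v(0)=v_0$, has a unique variational solution $v\in\cE$. If $G\in L^2(Q)$, it is given by Duhamel's formula. If in addition $v_0\in V$, then $v\in H^1(0,T;H)\cap C^0([0,T];V)\cap L^2(0,T;D(L))$. The solution depends continuously on the data in the corresponding norms \cite{DL92}.

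\item\label{L2} Let $\cA$ be a constant, self-adjoint, positive definite linear map of $\RR^{n\times n}_{\mathrm{sym}}$. Then $A\coloneqq-\diver\cA\eps(\cdot)$ is an isomorphism from $W^{1,b}_0$ onto $W^{-1,b}$ for $b=2$ and $b=4$. For $b=2$ this follows from Korn's inequality and the Lax--Milgram lemma. For $b=4$ it is the $L^p$ gradient estimate for the Dirichlet problem for strongly elliptic systems; see \cite[Section~7.1]{GM12} and \cite{DM95}.
\end{enumerate}

By \ref{L2}, the operator $PG\coloneqq\eps(A^{-1}(-\diver G))$ is bounded on symmetric matrix fields in $L^2$ and in $L^4$. It is self-adjoint in $L^2$, since $\int_\Omega G:PG'=\int_\Omega\cA PG:PG'$. Hence the operators
\[
E(t)\coloneqq\operatorname{diag}\big(\mathrm{e}^{-tL_{\mathrm N}},\,\mathrm{e}^{-tL_{\mathrm R}},\,P,\,\mathrm{e}^{-tL_{\mathrm N}}\big)
\]
are self-adjoint and uniformly bounded in $X_{2,2}$. For $G=(G_1,\dots,G_4)\in L^2(0,T;X_{2,2})$ we set
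\[
(\cG G)(t)\coloneqq\int_0^tE(t-\tau)G(\tau)\de\tau .
\]
The scalar components of $\cG G$ solve heat equations with sources $G_1,G_2,G_4$ and zero initial values. Its third component is the strain of the unique solution of $A\partial_t\uu=-\diver G_3$, $\uu(0)=\mathbf0$. In particular, $\cG$ is bounded from $\cZ$ to $\cW$ and to $C^0([0,T];X_{2,4})$.

\medskip
\noindent\textbf{The convolution estimate.} The following lemma will be applied to the state, linearized, and adjoint systems in turn.

\begin{lemma}\label{lem:conv}
Let $a\in\{4,\infty\}$, $b\in\{2,4\}$, and $m\in\{2,\infty\}$. For all $G\in L^m(0,T;X_{2,b})$ and $\mu>0$,
\begin{equation}\label{eq:conv}
\norm{\cG G}_{L^m_\mu(X_{a,b})}\le C\mu^{-1/4}\norm{G}_{L^m_\mu(X_{2,b})}.
\end{equation}
Moreover, let $\cM$ be a measurable matrix field on $Q$ such that multiplication by $\cM(t)$ is bounded from $X_{a,b}$ to $X_{2,b}$, uniformly for a.e.\ $t$. Then $I-\cG\cM$ is an isomorphism of $L^2(0,T;X_{4,b})$ if $a=4$, and of $\cY$ if $(a,b)=(\infty,4)$.
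\end{lemma}

\begin{proof}
The spectral theorem and \ref{L1} give $\norm{\mathrm{e}^{-tL}v}_{H^2}\le Ct^{-1}\norm{v}_H$ for $0<t\le T$. Since $n\le3$, we have the Gagliardo--Nirenberg inequality $\norm{v}_{L^\infty}\le C\norm{v}_H^{1/4}\norm{v}_{H^2}^{3/4}$ \cite{Nir59}. Therefore
\begin{equation}\label{eq:smooth}
\norm{\mathrm{e}^{-tL}v}_{L^\infty}\le Ct^{-3/4}\norm{v}_H,
\end{equation}
and $E(t):X_{2,b}\to X_{a,b}$ has norm at most $Ct^{-3/4}$. Now \eqref{eq:conv} follows from Minkowski's inequality and Young's convolution inequality, because $\int_0^\infty\mathrm{e}^{-\mu t}t^{-3/4}\de t=C\mu^{-1/4}$. For large $\mu$, the operator $\cG\cM$ thus has weighted norm at most $1/2$, and the Neumann series inverts $I-\cG\cM$.
\end{proof}

To obtain uniqueness among solutions whose strain is only known to be in $L^2$, we need one more observation.

\begin{lemma}\label{lem:ode}
Let $B$ be a bounded measurable field on $Q$ of linear maps of $\RR^{n\times n}_{\mathrm{sym}}$, and let $e^0\in C^0([0,T];L^4)$. If $e\in C^0([0,T];L^2)$ satisfies $e(t)=e^0(t)-\int_0^tP(Be)\de\tau$, then $e\in C^0([0,T];L^4)$.
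\end{lemma}

\begin{proof}
For $b=2$ and $b=4$, the right-hand side defines a map of $C^0([0,T];L^b)$ with Lipschitz constant $C/\mu$ in the weighted norm. It has exactly one fixed point in each space, so the two fixed points coincide.
\end{proof}

\subsection{Hypotheses}

The following assumptions are in force from now on.

\begin{enumerate}[label=(H\arabic*)]
\item\label{H1} $N>0$. The functions $p,g,k_1,k_2,S\in C^1(\RR^2)$ are nonnegative and bounded, and $\inf k_2>0$. We put $S^*\coloneqq\sup S$.
\item\label{H2} $\cA$ is as in \ref{L2}, $\cB$ is a $C^1$ function on $\RR^2$ with values in the self-adjoint linear maps of $\RR^{n\times n}_{\mathrm{sym}}$, and $\ff\in L^\infty(0,T;H)$.
\item\label{H3} $\beta,\pi\in C^1(0,1)$, $\pi$ is bounded, $\beta(0^+)=-\infty$, and $\beta(1^-)=+\infty$. Moreover, $\iota\in L^\infty(Q)$ and $\Psi\in W^{2,\infty}(\Omega\times\RR\times\RR^{n\times n}_{\mathrm{sym}})$.
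\item\label{H4} $\varphi_0,z_0\in V$ and $\uu_0\in W^{1,4}_0$, with $0\le\varphi_0\le N$, $\operatorname{ess\,inf}z_0>0$, and $\operatorname{ess\,sup}z_0<1$. The functions $\sigma_0$ and $\sigma_\Gamma$ are measurable, with values in an interval $[0,M_0]$.
\item\label{H5} $\alpha_1,\dots,\alpha_9\ge0$, $\varphi_Q,\sigma_Q,z_Q\in L^2(Q)$, and $\varphi_\Omega,\sigma_\Omega\in H$. The weight $\gamma:\Omega\times\RR\to[0,\infty)$ is measurable in $x$ and $C^1$ in $\varphi$. Both $\gamma$ and $\gamma'\coloneqq\partial_\varphi\gamma$ are bounded on $\Omega\times[0,N]$.
\end{enumerate}

We do not display the dependence of $\Psi$ and $\gamma$ on $x$. Since $H^2\cap V_0\hookrightarrow W^{1,4}_0$, all these assumptions follow from those in \cite[Section~2.2]{CM25}. Note that $K\in C^1(\RR^3)$, with $K_{,\sigma}=k_1k_2/(k_2+|\sigma|)^2$, and that $\sigma K\ge0$.

\subsection{Weak solutions and pointwise bounds}

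We collect the nonlinear terms in the pointwise function
\[
F(y,\cchi)\coloneqq\big(U,\ \ \chi_2S-K,\ \ -\cB(\varphi,z)e,\ \ \iota-\Psi(\varphi,e)-\beta(z)-\pi(z)\big).
\]
It is affine in the control:
\begin{equation}\label{eq:N}
F(y,\cchi+\hh)-F(y,\cchi)=\cN(y)\hh\coloneqq\Big(-\varphi\Big(1-\frac\varphi N\Big)h_1,\ S(\varphi,z)h_2,\ 0,\ 0\Big).
\end{equation}

\begin{defn}\label{def:weak}
A weak solution of \eqref{eq:state}--\eqref{eq:ic} is an element $(\varphi,\sigma,\uu,z)$ of $\cW$ with $0\le\varphi\le N$, $\sigma\in L^\infty(Q)$, and $0<z<1$, which satisfies \eqref{eq:ic} and, for a.e.\ $t$, equations \eqref{eq:phi} and \eqref{eq:z} a.e.\ in $\Omega$, equation \eqref{eq:u} in $V_0'$, and
\[
\langle\partial_t\sigma,\eta\rangle_V+\int_\Omega\nabla\sigma\cdot\nabla\eta+\int_\Gamma(\sigma-\sigma_\Gamma)\eta=\int_\Omega F_2\,\eta\qquad\text{for all }\eta\in V.
\]
\end{defn}

\begin{remark}\label{rem:sign}
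The solutions of \cite[Definition~2.5]{CM25} are weak solutions with $\sigma\ge0$. We shall prove that weak solutions are unique, and that $\sigma\ge0$ if $\chi_2\ge0$. Thus our state is that of \cite{CM25} whenever the latter exists, in particular for every nonnegative dose $\chi_2$.

Differentiability on a ball involves controls of both signs, and for these $\sigma\ge0$ cannot be required. Indeed, take $\sigma_0=0$, $\sigma_\Gamma=0$, $S\equiv1$, and $\chi_2\equiv-1$. With $\eta=1$, a nonnegative solution would satisfy $\int_\Omega\sigma(t)\le-|\Omega|t$. This is why we extend $K$. The formula with $|\sigma|$ comes from the approximate problem in \cite{Cav25}, but any $C^1$ extension with $\sigma K\ge0$ would serve in the proofs.
\end{remark}

By \ref{H3} and \ref{H4}, we can fix $0<r_*<r^*<1$ such that $r_*\le z_0\le r^*$ and, whatever the other arguments,
\begin{equation}\label{eq:signs}
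F_4\ge0\quad\text{if }0<z<r_*,\qquad F_4\le0\quad\text{if }r^*<z<1.
\end{equation}
Given $R>0$, we put $M\coloneqq M_0+RS^*T$ and $\cC\coloneqq[0,N]\times[-M,M]\times[r_*,r^*]$. The next lemma is the weak maximum principle, used as in \cite{Cav25} and \cite[Proposition~2.8]{CM25}. We include a factor $\theta$ so that it also covers truncated equations.

\begin{lemma}\label{lem:bounds}
Let $\cchi\in\cU_R$, and let $e$ and $\theta:Q\to[0,1]$ be measurable. Suppose that $\varphi,\sigma,z\in\cE$ solve the heat equations with sources $\theta F_1,\theta F_2,\theta F_4\in L^2(Q)$ and with the conditions \eqref{eq:bc}--\eqref{eq:ic}. The sources are understood to vanish where $\theta=0$; on $\{\theta>0\}$, assume that $\varphi$ is bounded and $0<z<1$. Then $(\varphi,\sigma,z)\in\cC$ a.e.\ in $Q$. If $\chi_2\ge0$, then $\sigma\ge0$.
\end{lemma}

\begin{proof}
Since $g\ge0$, we have $\theta F_1\le C(\varphi-N)$ where $\varphi>N$, and $\theta F_1\ge C\varphi$ where $\varphi<0$. Test the first equation with $\eta=(\varphi-N)^+$ and with $\eta=-\varphi^-$. In both cases $\frac{\mathrm d}{\mathrm dt}\norm{\eta}_H^2\le C\norm{\eta}_H^2$ and $\eta(0)=0$, so $\eta=0$. In view of \eqref{eq:signs}, the same argument applies to the last equation with $\eta=(z-r^*)^+$ and $\eta=-(z-r_*)^-$.

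For the lactate, choose a sign and put $v=\pm\sigma-M_0-RS^*t$. Where $v>0$ we have $\pm K\ge0$, so $\pm\theta F_2\le RS^*$. On the boundary, $\pm(\sigma-\sigma_\Gamma)v^+\ge0$. Testing with $\pm v^+$ gives $\frac{\mathrm d}{\mathrm dt}\norm{v^+}_H^2\le0$, hence $v\le0$ and $|\sigma|\le M$. If $\chi_2\ge0$, then $\theta F_2\ge0$ where $\sigma<0$. Since $\sigma_\Gamma\ge0$, testing with $-\sigma^-$ gives $\sigma^-=0$.
\end{proof}

\subsection{The integral equation}

Let $y^0$ be the solution of the uncoupled linear problem obtained from \eqref{eq:state}--\eqref{eq:ic} by replacing $F$ with zero. Its displacement is $\uu_0+\int_0^tA^{-1}\ff\de\tau$, which belongs to $W^{1,\infty}(0,T;W^{1,4}_0)$ because $H\hookrightarrow W^{-1,4}$. Its scalar components are given by \ref{L1}, and they are bounded by Lemma~\ref{lem:bounds} with $\theta=0$. Thus $y^0\in\cY\cap\cW$.

Fix $R>0$. Choose $\vartheta\in C_c^\infty(\RR^2\times(0,1))$ with $0\le\vartheta\le1$ and $\vartheta=1$ near $\cC$. Set $\tF\coloneqq\vartheta(\varphi,\sigma,z)F$, extended by zero for $z\notin(0,1)$. We shall solve
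\begin{equation}\label{eq:volterra}
y=\Lambda(y,\cchi)\coloneqq y^0+\cG\tF(y,\cchi).
\end{equation}

\begin{lemma}\label{lem:F}
The map $\tF:\cY\times\cU\to\cZ$ is of class $C^1$, and its derivative is computed pointwise. For $\cchi\in\cU_R$ and $y,\bar y\in\cY$ we have, at almost every time,
\begin{align}
\norm{\tF(y,\cchi)}_{X_{2,4}}&\le C\big(1+\norm{y}_{X_{\infty,4}}\big),\label{eq:growth}\\
\norm{\tF(y,\cchi)-\tF(\bar y,\cchi)}_{X_{2,4}}&\le C\big(1+\norm{\bar y}_{X_{\infty,4}}\big)\norm{y-\bar y}_{X_{\infty,4}}.\label{eq:lip}
\end{align}
\end{lemma}

\begin{proof}
Each entry of $\tF$ is a finite sum of products $c(\varphi,\sigma,z)\,\kappa$. Here $c\in C^1_c(\RR^3)$, and $\kappa$ is $1$, $\iota$, $\chi_1$, $\chi_2$, an entry of $e$, or, in the fourth component only, $\Psi(\varphi,e)$. Since $\nabla c$ is bounded and uniformly continuous, the first factor is a bounded, Lipschitz, $C^1$ map from $\cY$ to $L^\infty(Q)$. The factors $\kappa$ other than $\Psi$ are constant or bounded linear maps into $L^\infty(0,T;L^4)$. Finally, $\Psi$ is bounded and Lipschitz. Regarded as a function of $y$, it satisfies
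\[
|\Psi(y+w)-\Psi(y)-\Psi_{,y}(y)w|\le C|w|^2,\qquad
|(\Psi_{,y}(y)-\Psi_{,y}(\bar y))w|\le C|y-\bar y|\,|w|.
\]
A product of two $L^4$ functions lies in $H$, so $\Psi$ is a $C^1$ map from $\cY$ to $L^\infty(0,T;H)$. The product rule gives the first assertion. The bound \eqref{eq:growth} holds because $c$ is bounded, and \eqref{eq:lip} follows from $c\kappa-\bar c\bar\kappa=c(\kappa-\bar\kappa)+(c-\bar c)\bar\kappa$.
\end{proof}

\begin{thm}\label{thm:state}
For every $R>0$ and $\cchi\in\cU_R$, the problem \eqref{eq:state}--\eqref{eq:ic} has exactly one weak solution $y$. It is the only solution of \eqref{eq:volterra} in $\cY$. It satisfies $(\varphi,\sigma,z)\in\cC$ a.e., and $\sigma\ge0$ if $\chi_2\ge0$. If $\bar y$ is the solution for another control $\bar\cchi\in\cU_R$, then
\begin{equation}\label{eq:stab}
\norm{y-\bar y}_{\cY}\le C\,\norm{\cG[\cN(\bar y)(\cchi-\bar\cchi)]}_{\cY}.
\end{equation}
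\end{thm}

\begin{proof}
Write $\norm{\cdot}_\mu$ for the norm of $L^\infty_\mu(X_{\infty,4})$ on $\cY$. By \eqref{eq:conv} and \eqref{eq:growth}, there is $\mu_0$ such that
\[
\norm{\Lambda(y,\cchi)}_{\mu_0}\le\norm{y^0}_{\mu_0}+\tfrac12\big(1+\norm{y}_{\mu_0}\big)\qquad\text{for all }y\in\cY,\ \cchi\in\cU_R.
\]
Hence $\Lambda(\cdot,\cchi)$ maps the closed ball $D\coloneqq\{\norm{y}_{\mu_0}\le1+2\norm{y^0}_{\mu_0}\}$ into itself, and all its fixed points lie in $D$. Keep $D$ fixed. By \eqref{eq:conv} and \eqref{eq:lip}, there is $\mu_1$, independent of $\cchi\in\cU_R$, such that $\Lambda(\cdot,\cchi)$ has Lipschitz constant $1/2$ on $D$ for $\norm{\cdot}_{\mu_1}$. So \eqref{eq:volterra} has exactly one solution $y\in\cY$.

This solution belongs to $\cW$, because $y^0\in\cW$ and $\cG$ maps $\cZ$ to $\cW$. Lemma~\ref{lem:bounds} with $\theta=\vartheta(\varphi,\sigma,z)$ gives the pointwise bounds. Therefore $\tF(y,\cchi)=F(y,\cchi)$, and $y$ is a weak solution.

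Conversely, let $y$ be any weak solution. Then $F_4\in L^2(Q)$ by \eqref{eq:z}, and Lemma~\ref{lem:bounds} with $\theta=1$ gives $(\varphi,\sigma,z)\in\cC$. Equation \eqref{eq:u} yields $e(t)=e^0(t)-\int_0^tP(\cB(\varphi,z)e)\de\tau$, where $e^0$ is the strain in $y^0$. Lemma~\ref{lem:ode} shows that $y\in\cY$, and $y$ solves \eqref{eq:volterra} by Duhamel's formula. This proves uniqueness.

Finally, \eqref{eq:N} gives $y-\bar y=\Lambda(y,\cchi)-\Lambda(\bar y,\cchi)+\cG[\cN(\bar y)(\cchi-\bar\cchi)]$. The contraction property yields \eqref{eq:stab}.
\end{proof}

\section{The optimal control problem}\label{sec:control}

Since $R$ is arbitrary in Theorem~\ref{thm:state}, the control-to-state operator $\cS:\cchi\mapsto y$ is defined on all of $\cU$, with values in $\cY\cap\cW$. The control problem is
\begin{equation}\label{eq:ocp}
\min_{\cchi\in\Uad}\rJ(\cchi),\qquad \rJ(\cchi)\coloneqq j(\cS(\cchi))+\frac{\alpha_9}{2}\norm{\cchi}_{L^2(Q)}^2.
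\end{equation}
Only the values of $\gamma(x,\cdot)$ on $[0,N]$ enter $\rJ$. Outside this interval, we replace $\gamma(x,\cdot)$ by its tangent lines at the endpoints. Then $\gamma'$ is bounded, and it is uniformly continuous in $\varphi$ for a.e.\ fixed $x$.

\begin{lemma}\label{lem:j}
The functional $j$ is Fr\'echet differentiable on $\cY$, with
\[
Dj(y)w=\int_Q\ell\cdot w+\int_\Omega\ell_T\cdot w(T),
\]
where $\ell\in L^2(0,T;X_{2,4})$ and $\ell_T\in X_{2,4}$ are given by
\begin{align*}
\ell&\coloneqq\Big(\alpha_1(\varphi-\varphi_Q)+\frac{\alpha_6}{2}\gamma'(\varphi)|e|^2,\ \ \alpha_4(\sigma-\sigma_Q),\ \ \alpha_6\gamma(\varphi)e,\ \ \alpha_7(z-z_Q)\Big),\\
\ell_T&\coloneqq\big(\alpha_2(\varphi(T)-\varphi_\Omega)+\alpha_3,\ \ \alpha_5(\sigma(T)-\sigma_\Omega),\ \ 0,\ \ \alpha_8\big).
\end{align*}
\end{lemma}

\begin{proof}
All terms of \eqref{eq:cost} are continuous polynomials on $\cY$, except the $L^2(Q)$ product of $\gamma(\varphi)$ and $|e|^2$. The map $e\mapsto|e|^2$ is smooth from $L^4(Q)$ to $L^2(Q)$. Let $m(x,\cdot)$ be the modulus of continuity of $\gamma'(x,\cdot)$, and let $\delta=\norm{\xi}_{L^\infty(Q)}$. By dominated convergence,
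\[
\norm{\gamma(\varphi+\xi)-\gamma(\varphi)-\gamma'(\varphi)\xi}_{L^2(Q)}\le\delta\,\norm{m(\cdot,\delta)}_{L^2(Q)}=o(\delta).
\]
The product rule completes the proof.
\end{proof}

\begin{thm}\label{thm:exist}
Under \ref{H1}--\ref{H5}, the problem \eqref{eq:ocp} has a solution $\cchi^*\in\Uad$.
\end{thm}

\begin{proof}
We have $\rJ\ge0$, and $\Uad$ is weakly compact in $L^2(Q)^2$. Choose a minimizing sequence with $\cchi_k\rightharpoonup\cchi^*\in\Uad$. The functions $G_k\coloneqq\cN(\cS(\cchi^*))(\cchi_k-\cchi^*)$ are bounded in $L^\infty(Q)$ and tend weakly to zero in $L^2(Q)$. Only their first two components can be nonzero. Let $v_k$ be either of the corresponding components of $\cG G_k$.

The space $H^1(0,T;H)\cap C^0([0,T];V)$ embeds compactly in $C^0([0,T];H)$, by the Arzel\`a--Ascoli theorem. So \ref{L1} gives $v_k\to0$ in $C^0([0,T];H)$. Split Duhamel's integral at $t-\delta$, where $0<\delta<T$. Its first part is $\mathrm{e}^{-\delta L}v_k(t-\delta)$, and is absent if $t\le\delta$. By \eqref{eq:smooth},
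\[
\sup_t\norm{v_k(t)}_{L^\infty}\le C\delta^{-3/4}\norm{v_k}_{C^0([0,T];H)}+C\delta^{1/4}.
\]
Letting $k\to\infty$ and then $\delta\to0$, we find $\cG G_k\to0$ in $\cY$. By \eqref{eq:stab}, $\cS(\cchi_k)\to\cS(\cchi^*)$ in $\cY$. Since $j$ is continuous and the $L^2$ norm is weakly lower semicontinuous, $\rJ(\cchi^*)\le\liminf_k\rJ(\cchi_k)$.
\end{proof}

\section{The linearized state system}\label{sec:lin}

Fix $\cchi\in\cU$, and put $y=\cS(\cchi)$ and $\cN=\cN(y)$. With the names of the coefficients used in \cite{CM25}, we have $\cN\hh=(a_4h_1,b_4h_2,0,0)$, and the Jacobian matrix of $F$ with respect to $y$ is
\[
\cM\coloneqq F_{,y}(y,\cchi)=
\begin{pmatrix}
a_1&a_2&0&a_3\\
b_1&b_2&0&b_3\\
\fc_1&0&-\cB(\varphi,z)&\fc_2\\
d_1&0&\fd_2&d_3
\end{pmatrix}.
\]
Thus $(a_1,a_2,a_3)$ and $(b_1,b_2,b_3)$ are the gradients of $U$ and of $\chi_2S-K$ in $(\varphi,\sigma,z)$, and
\[
\fc_1=-\cB_{,\varphi}e,\quad \fc_2=-\cB_{,z}e,\quad d_1=-\Psi_{,\varphi},\quad \fd_2=-\Psi_{,e},\quad d_3=-\beta'(z)-\pi'(z).
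\]
Since $(\varphi,\sigma,z)\in\cC$, all entries are bounded except $\fc_1$ and $\fc_2$, which lie in $L^\infty(0,T;L^4)$. By H\"older's inequality, the multiplication operators
\begin{equation}\label{eq:M}
\cM(t):X_{4,2}\to X_{2,2},\qquad \cM(t):X_{\infty,4}\to X_{2,4},\qquad \cM(t)^\top:X_{4,4}\to X_{2,4}
\end{equation}
are bounded, uniformly for a.e.\ $t$. The linearized system in the direction $\hh=(h_1,h_2)$ is
\begin{subequations}\label{eq:lin}
\begin{align}
&\partial_t\xi-\Delta\xi=a_1\xi+a_2\rho+a_3\zeta+a_4h_1,\\
&\partial_t\rho-\Delta\rho=b_1\xi+b_2\rho+b_3\zeta+b_4h_2,\\
&-\diver\big[\cA\eps(\partial_t\oomega)+\cB(\varphi,z)\eps(\oomega)\big]=-\diver[\fc_1\xi+\fc_2\zeta],\\
&\partial_t\zeta-\Delta\zeta=d_1\xi+\fd_2:\eps(\oomega)+d_3\zeta.
\end{align}
\end{subequations}
It is understood in the variational sense, with zero initial values and with the boundary conditions \eqref{eq:bc} for $\sigma_\Gamma=0$.

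\begin{prop}\label{prop:lin}
For every $\hh\in L^2(Q)^2$, the system \eqref{eq:lin} has a unique solution in $\cW$. The vector $w=(\xi,\rho,\eps(\oomega),\zeta)$ is the only solution in $L^2(0,T;X_{4,2})$ of
\begin{equation}\label{eq:linint}
w=\cG(\cM w+\cN\hh).
\end{equation}
\end{prop}

\begin{proof}
By Lemma~\ref{lem:conv} and the first bound in \eqref{eq:M}, equation \eqref{eq:linint} has a unique solution in $L^2(0,T;X_{4,2})$. Its source $\cM w+\cN\hh$ is square integrable. So $w$ solves \eqref{eq:lin}, with $\xi,\zeta\in\cE_1$, $\rho\in\cE$, and $\oomega\in H^1(0,T;V_0)$. Since $\cE_1\hookrightarrow L^\infty(0,T;L^4)$, the third component of the source lies in $L^\infty(0,T;H)$. Hence $\oomega\in W^{1,\infty}(0,T;V_0)$. Conversely, every solution in $\cW$ belongs to $L^2(0,T;X_{4,2})$, and it satisfies \eqref{eq:linint} by \ref{L1} and \ref{L2}.
\end{proof}

\section{Differentiability of the control-to-state operator}\label{sec:diff}

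\begin{thm}\label{thm:diff}
Under \ref{H1}--\ref{H5}, the operator $\cS:\cU\to\cY\cap\cW$ is continuously Fr\'echet differentiable. For all $\cchi,\hh\in\cU$, the derivative $D\cS(\cchi)\hh$ is the solution of \eqref{eq:lin}.
\end{thm}

\begin{proof}
Take $R>\norm{\cchi}_{\cU}$. By Lemmas~\ref{lem:conv} and~\ref{lem:F}, the map $(y,\cchi)\mapsto y-\Lambda(y,\cchi)$ is $C^1$ from $\cY\times\cU_R$ to $\cY$. Its zero set is the graph of $\cS$ over $\cU_R$. Since $\vartheta=1$ near $\cC$, its partial derivatives on this graph are $I-\cG\cM$ and $-\cG\cN$. The first is an isomorphism of $\cY$, by Lemma~\ref{lem:conv} and the second bound in \eqref{eq:M}. The implicit function theorem shows that $\cS:\cU_R\to\cY$ is $C^1$ and that $w=D\cS(\cchi)\hh$ solves \eqref{eq:linint}. As $\cY\subset L^2(0,T;X_{4,2})$, this is the solution found in Proposition~\ref{prop:lin}.

Finally, $\cS(\cchi)=y^0+\cG\tF(\cS(\cchi),\cchi)$, and $\cG:\cZ\to\cW$ is bounded and linear. So $\cS$ is also $C^1$ with values in $\cW$.
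\end{proof}

\begin{remark}
Theorem~\ref{thm:diff} contains \cite[Theorem~5.1]{CM25}. The control space used there embeds continuously in $\cU$. The target space there is $C^0([0,T];H)\cap L^2(0,T;V)$ for each scalar unknown and $H^1(0,T;V_0)$ for the displacement, and $\cW$ embeds continuously in this product.
\end{remark}

\section{The adjoint system and first-order necessary optimality conditions}\label{sec:adj}

We keep $\cchi$, $y$, $\cM$, and $\cN$ as in Section~\ref{sec:lin}, and take $\ell=(\ell_1,\dots,\ell_4)$ and $\ell_T$ from Lemma~\ref{lem:j}. The adjoint system of \cite{CM25} is
\begin{subequations}\label{eq:adj}
\begin{align}
&-\partial_t\adq-\Delta\adq=a_1\adq+b_1\adr+\fc_1:\eps(\vv)+d_1\ads+\ell_1,\\
&-\partial_t\adr-\Delta\adr=a_2\adq+b_2\adr+\ell_2,\\
&-\diver\big[-\cA\eps(\partial_t\vv)+\cB(\varphi,z)\eps(\vv)\big]=-\diver[\fd_2\ads+\ell_3],\label{eq:adjv}\\
&-\partial_t\ads-\Delta\ads=a_3\adq+b_3\adr+\fc_2:\eps(\vv)+d_3\ads+\ell_4.
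\end{align}
\end{subequations}
It is understood in the variational sense, with the same boundary conditions as \eqref{eq:lin}. The final condition for $\pp\coloneqq(\adq,\adr,\eps(\vv),\ads)$ is $\pp(T)=\ell_T$. The coefficient matrix is $\cM^\top$, so the integral form of the system is
\begin{equation}\label{eq:adjint}
\pp(t)=E(T-t)\ell_T+\int_t^TE(\tau-t)\,(\cM^\top\pp+\ell)(\tau)\de\tau.
\end{equation}

\begin{prop}\label{prop:adj}
The adjoint system has a unique solution with
\[
\adq,\adr\in\cE,\qquad\vv\in W^{1,\infty}(0,T;V_0),\qquad\ads\in\cE_1.
\]
It satisfies $\pp\in L^2(0,T;X_{4,4})$ and \eqref{eq:adjint}. Moreover, $\adq\in\cE_1$ if and only if $\alpha_2\varphi_\Omega\in V$.
\end{prop}

\begin{proof}
The scalar components of $E(T-\cdot)\ell_T$ lie in $\cE$ and its third component vanishes, so it belongs to $L^2(0,T;X_{4,4})$. Reverse time. Lemma~\ref{lem:conv} and the last bound in \eqref{eq:M} then show that \eqref{eq:adjint} has a unique solution in this space. Its source $\cM^\top\pp+\ell$ lies in $L^2(0,T;X_{2,4})$, and the final value of $\ads$ is constant. By \ref{L1} and \ref{L2}, we obtain a solution of \eqref{eq:adj} with $\adq,\adr\in\cE$, $\ads\in\cE_1$, and $\vv\in H^1(0,T;V_0)$. The third component of the source is then in $L^\infty(0,T;H)$, whence $\vv\in W^{1,\infty}(0,T;V_0)$.

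Conversely, any solution in the stated class has $\fd_2\ads+\ell_3\in L^2(0,T;L^4)$. Lemma~\ref{lem:ode}, applied to \eqref{eq:adjv} in reversed time, gives $\eps(\vv)\in C^0([0,T];L^4)$. Hence $\pp$ lies in $L^2(0,T;X_{4,4})$ and solves \eqref{eq:adjint}. This proves uniqueness.

By \ref{L1} and the embedding $\cE_1\hookrightarrow C^0([0,T];V)$, we have $\adq\in\cE_1$ exactly when $\adq(T)\in V$. Since $\varphi(T)\in V$, this means $\alpha_2\varphi_\Omega\in V$.
\end{proof}

\begin{remark}
In \cite[Proposition~6.1]{CM25} the regularity $\adq\in\cE_1$ is stated for every $\varphi_\Omega\in H$. The proposition above shows that it requires $\alpha_2\varphi_\Omega\in V$. The optimality condition does not need this regularity, and we prove it for every $\varphi_\Omega\in H$.
\end{remark}

\begin{thm}[First-order necessary conditions]\label{thm:main}
Assume \ref{H1}--\ref{H5}. Let $\cchi^*\in\Uad$ solve \eqref{eq:ocp}, let $(\varphi^*,\sigma^*,\uu^*,z^*)$ be its state, and let $(\adq,\adr,\vv,\ads)$ be its adjoint state. Then, for every $\cchi\in\Uad$,
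\begin{equation}\label{eq:vi}
-\int_Q\varphi^*\Big(1-\frac{\varphi^*}{N}\Big)\adq\,(\chi_1-\chi_1^*)
+\int_QS(\varphi^*,z^*)\,\adr\,(\chi_2-\chi_2^*)
+\alpha_9\int_Q\cchi^*\cdot(\cchi-\cchi^*)\ge0.
\end{equation}
\end{thm}

\begin{proof}
Evaluate $\cM$, $\cN$, $\ell$, and $\ell_T$ at $\cchi^*$. Put $\hh=\cchi-\cchi^*$, $w=D\cS(\cchi^*)\hh$, and $G=\cM w+\cN\hh$, so that $w=\cG G$. Multiply \eqref{eq:adjint} by $G(t)$ and integrate over $Q$. Both $G$ and $\cM^\top\pp+\ell$ are square integrable, and $E(t)$ is self-adjoint. Fubini's theorem therefore gives
\[
\int_Q\pp\cdot(\cM w+\cN\hh)=\int_\Omega\ell_T\cdot w(T)+\int_Q(\cM^\top\pp+\ell)\cdot w.
\]
The terms containing $\cM$ cancel. By Lemma~\ref{lem:j}, Theorem~\ref{thm:diff}, and the chain rule,
\[
D\rJ(\cchi^*)\hh=\int_Q\pp\cdot\cN\hh+\alpha_9\int_Q\cchi^*\cdot\hh .
\]
By \eqref{eq:N}, this is the left-hand side of \eqref{eq:vi}. It is nonnegative, because $\cchi^*+t\hh\in\Uad$ for $0\le t\le1$ and $\cchi^*$ is a minimizer.
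\end{proof}

\begin{remark}
In \cite[Theorem~6.2]{CM25} the last term of \eqref{eq:vi} appears as $\alpha_9\int_Q\cchi\cdot(\cchi-\cchi^*)$. This exceeds our term by $\alpha_9\norm{\cchi-\cchi^*}_{L^2(Q)}^2$, so the inequality stated there follows from \eqref{eq:vi}.
\end{remark}

\end{document}
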